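# When Is a Kernel Efficient? Independence of Estimation and Testing in Composite MMD Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** A composite kernel test fits a model by minimising the maximum mean discrepancy (MMD) and uses the minimum as its statistic. The estimate and the statistic are asymptotically independent exactly when the estimator is efficient. At any single parameter value, some kernel comes arbitrarily close to this. We ask whether one kernel can do so across the model, and show that it usually cannot. For complete models with several parameters and irreducible statistical curvature, uniform efficiency can be approached if and only if the Kullback–Leibler divergence is a squared Hilbert distance. Among regular location–scale families on the line, it can be approached for exactly two: the Gaussian and the Cauchy. For the Gaussian kernel and any regular model with several parameters, exact efficiency forces the squared MMD to be a constant multiple of the Kullback–Leibler divergence.

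**Keywords:** composite hypothesis testing, efficiency, kernel methods, minimum distance estimation, statistical curvature

## 1. Introduction

A parametric model is often checked on the data to which it was fitted, and the fit is reported only if the check is passed. It therefore matters whether the two steps interfere. For the minimum chi-squared procedure of Fisher (1924) they do not. The estimator is efficient and asymptotically independent of the statistic, so passing the test leaves its limiting distribution unchanged.

Key et al. (2025) introduced a kernel counterpart of this procedure, with statistic $\Delta_n=n\min_\theta \mathrm{MMD}^2(P_\theta,Q_n)$. They derived its null distribution and showed how to calibrate it. Brück et al. (2025) and Huang and Niu (2025) treat the kernel Stein version. These works account for the dependence between estimation and testing. We ask whether the choice of kernel can remove it, which amounts to asking for a kernel whose minimum MMD estimator is efficient.

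Earlier results might suggest that this is always nearly possible. Characteristic function methods reach arbitrarily high efficiency when their weights are tuned to the true parameter (Feuerverger and McDunnough, 1981). Efficiency can also be obtained by estimating a weighting operator (Carrasco and Florens, 2014), or by adding a Newton step to a kernel estimator (Li et al., 2026). For Gaussian models, the Gaussian kernel approaches the Cramér–Rao bound as its lengthscale grows (Briol et al., 2019).

However, the theory of Key et al. (2025) concerns a kernel fixed in advance, as do the robustness guarantees of Chérief-Abdellatif and Alquier (2022). Such a kernel must serve every parameter value at once. We know of no earlier characterisation of the models for which it can be efficient, or nearly so.

We give such characterisations, based on two constraints. A kernel is symmetric, which links its behaviour at different parameter values. Its estimating function is also a gradient, which is restrictive when there are several parameters. Both constraints survive limits of kernels. The resulting loss of efficiency is therefore bounded away from zero over *all* kernels.

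Section 2 recalls the test and relates independence to efficiency. Section 3 studies a single kernel, and Section 4 optimises over kernels. Section 5 gives examples. Sections 6 and 7 discuss limitations and connections with classical tests. Proofs are in Appendix A.

## 2. Background

Let $\mathcal X\subseteq\mathbb R^d$ be open, and let $\Theta\subseteq\mathbb R^k$ be open and connected. The model has Lebesgue densities $p_\theta$, log-densities $\ell_\theta$, scores $s_\theta=\nabla\ell_\theta$ and Fisher information $I(\theta)$. The gradient $\nabla$ and the directional derivatives $\partial_u$ act on $\theta$.

### 2.1 Composite Testing with the MMD

For a kernel $K$ with reproducing kernel Hilbert space $\mathcal H$, write $K_x=K(x,\cdot)$, $\mu_P=\int K_x\,P(dx)$ and $\mu_\theta=\mu_{P_\theta}$. Then $\mathrm{MMD}(P,Q)=\|\mu_P-\mu_Q\|_{\mathcal H}$. Given the empirical measure $Q_n$, let $\hat\theta_n$ attain the minimum in $\Delta_n$. Define

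$$
\phi_\theta(x)=\nabla\mu_\theta(x)-\mathbb E_\theta\nabla\mu_\theta(X)=-\tfrac12\nabla\|K_x-\mu_\theta\|_{\mathcal H}^2,
\qquad M(\theta)=\mathbb E_\theta[\phi_\theta s_\theta^\top]. \tag{1}
$$

The matrix $M$ is the Gram matrix of the $\partial_i\mu_\theta$ in $\mathcal H$. It is positive definite under Assumptions 1 and 2 below.

Suppose the data come from $P_\theta$. Let $G$ be the Gaussian limit of $\sqrt n(\mu_{Q_n}-\mu_\theta)$, and let $\Pi$ be the orthogonal projection onto the span of the $\partial_i\mu_\theta$. Under the conditions of Key et al. (2025), their expansions give

$$
\big(\sqrt n(\mu_{\hat\theta_n}-\mu_\theta),\ \Delta_n\big)\ \xrightarrow{\mathcal D}\ \big(\Pi G,\ \|G-\Pi G\|_{\mathcal H}^2\big),
$$

and $\hat\theta_n$ has asymptotic covariance $V=M^{-1}\mathbb E_\theta[\phi_\theta\phi_\theta^\top]M^{-1}$. Our results concern these limiting objects.

### 2.2 The Efficiency of a Kernel

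The efficiency of $K$ at $\theta$ is

$$
e_K(\theta)=\min_{u\neq0}\frac{u^\top I(\theta)^{-1}u}{u^\top V(\theta)u}.
$$

Regressing $\phi_\theta$ on the score gives

$$
\phi_\theta=A_K(\theta)(s_\theta+r_\theta),\qquad A_K=MI^{-1},\qquad \mathbb E_\theta r_\theta=0,\quad \mathbb E_\theta[r_\theta s_\theta^\top]=0. \tag{2}
$$

Hence $1/e_K(\theta)-1$ is the largest eigenvalue of $I^{-1}\mathbb E_\theta[r_\theta r_\theta^\top]$.

The following is a form of the classical orthogonality property of efficient estimators (Hausman, 1978).

**Proposition 1.** *Under Assumptions 1 and 2, the supremum of the correlations between linear functionals of $\Pi G$ and of $G-\Pi G$ is $\sqrt{1-e_K(\theta)}$. Moreover, $\Pi G$ is independent of $\|G-\Pi G\|_{\mathcal H}^2$ if and only if $e_K(\theta)=1$.*

## 3. Theory: A Single Kernel

### 3.1 Assumptions

**Assumption 1.** The model is identifiable and $p_\theta(x)>0$. The function $p_\theta(x)$ and its $\theta$-derivatives up to order two are jointly continuous. Locally uniformly in $\theta$, they are dominated by an integrable function of $x$. The matrix $I(\theta)$ is finite, continuous and positive definite.

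These are standard conditions. They imply that $1$ and the $k$ components of $s_\theta$ are linearly independent. We denote their span by $\mathcal S_\theta$.

**Assumption 2.** The kernel is bounded, continuous and characteristic.

This is the class used by Key et al. (2025). All suprema over $K$ below range over it.

We also need a geometric notion. The model is *reducible at $\theta$* if $\mathbb R^k=U\oplus W$ for nonzero, $I(\theta)$-orthogonal subspaces such that

$$
\partial_u\partial_v\ell_\theta\in\mathcal S_\theta\qquad\text{for all }u\in U,\ v\in W.
$$

It is *irreducible* if the points at which it is not reducible are dense in $\Theta$.

The second derivatives of $\ell_\theta$ modulo $\mathcal S_\theta$ form the statistical curvature of Efron (1975). Reducibility means that this curvature splits into blocks. Full exponential families have no curvature, so they are reducible when $k\ge2$. A model is irreducible whenever $1$ and the distinct first and second derivatives of $\ell_\theta$ are linearly independent.

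### 3.2 Behaviour of an Efficient Kernel

By (2), efficiency means that $\phi_\theta=A_K(\theta)s_\theta$, as in the theory of optimal estimating functions (Godambe, 1960). That theory permits any invertible matrix function $A_K$. A kernel leaves much less freedom.

**Theorem 2 (Rigidity).** *Let Assumptions 1 and 2 hold, with $k\geq2$. Suppose that at least one of the following holds:*

1. *$K$ is a finite positive combination of Gaussian kernels;*
2. *the model is irreducible.*

*Then $e_K\equiv1$ on $\Theta$ if and only if there are a constant $a>0$ and a function $h>0$ such that*

$$
p_\theta(x)=h(x)\exp\Big(-\frac{\|K_x-\mu_\theta\|_{\mathcal H}^2}{2a}\Big). \tag{3}
$$

*In that case $\mathrm{MMD}^2(P_\theta,Q_n)$ is an affine function of the log-likelihood for every sample, and*

$$
\mathrm{MMD}^2(P_\theta,P_{\theta'})=2a\,\mathrm{KL}(P_{\theta'}\|P_\theta).
$$

The first case needs no condition on curvature. With a Gaussian kernel and several parameters, a single pair of distributions with asymmetric divergence rules out efficiency throughout the model.

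## 4. Theory: Optimising over Kernels

Failure of exact efficiency would matter little if it could always be approached. For $C\subseteq\Theta$, define

$$
e^*(C)=\sup_K\ \inf_{\theta\in C}e_K(\theta).
$$

We call the model *kernel-efficient* if $e^*(C)=1$ for every compact $C$. By Proposition 1, this means that the correlation between estimation and testing can be made uniformly small on compact sets.

### 4.1 General Models

Two cases are elementary.

**Proposition 3.** *Under Assumption 1, $e^*(\{\theta\})=1$ for every $\theta$. An exponential family with $k$ parameters and $k$ continuous sufficient statistics is kernel-efficient.*

For other models we must compare different parameter values. Put $D(\theta,\theta')=\mathrm{KL}(P_{\theta'}\|P_\theta)$ and

$$
B(\theta,\theta')=\int s_\theta\,\nabla p_{\theta'}^\top\,dx=-\nabla_\theta\nabla_{\theta'}^\top D(\theta,\theta'). \tag{4}
$$

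Note that $B(\theta,\theta)=I(\theta)$.

**Assumption 3.** There is an open symmetric set $\mathcal N\subseteq\Theta\times\Theta$, containing the diagonal, on which:

- $\int|\nabla p_{\theta'}|^2/p_\theta\,dx$ is locally bounded;
- $D$ is $C^2$ and (4) holds;
- $B$ is $C^1$, with derivatives obtained under the integral sign.

After restricting to a small ball of parameters, we can always take $\mathcal N=\Theta\times\Theta$.

**Assumption 4.** Every compact subset of $\Theta$ lies in a compact $C\subset\Theta$ for which there is a probability density $\nu$ such that:

- $p_\theta/\nu$ is bounded uniformly over $\theta\in C$;
- $\theta\mapsto s_\theta$ is continuous from $C$ to $L^2(\nu)$;
- if $g\in L^2(\nu)$ and $\int g\nabla p_\theta\,dx=0$ for all $\theta\in C$, then $g$ is constant.

The last item is completeness of the family. Assumption 4 is used only to construct kernels, and none of the impossibility results need it.

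**Theorem 4 (Kernel-efficient models).** *Let Assumptions 1 and 3 hold with $\mathcal N=\Theta\times\Theta$.*

1. *If $k=1$ and the model is kernel-efficient, then $a(\theta)B(\theta,\theta')$ is a symmetric positive semidefinite kernel on $\Theta$ for some continuous $a>0$.*
2. *If $k\geq2$ and the model is irreducible and kernel-efficient, then there is a map $\Psi$ from $\Theta$ into a Hilbert space with*
$$
\mathrm{KL}(P_{\theta'}\|P_\theta)=\|\Psi(\theta)-\Psi(\theta')\|^2.
$$

*Under Assumption 4, each of these conclusions conversely implies kernel-efficiency.*

The second condition has a consequence that can be checked at one point.

**Corollary 5 (Skewness forces a gap).** *Let Assumptions 1 and 3 hold for an irreducible model with $k\geq2$. If $\mathbb E_\theta(\partial_u\ell_\theta)^3\neq0$ for some $u$, then $e^*(C)<1$ for every neighbourhood $C$ of $\theta$.*

Efficiency can thus be approached at each point separately, but not uniformly on any neighbourhood of $\theta$, however small.

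### 4.2 Location–Scale Models

For location–scale families we can list the solutions, without assuming irreducibility or Assumption 4.

**Theorem 6 (Gaussian or Cauchy).** *Let $f$ be a positive $C^\infty$ density on $\mathbb R$. Suppose that $(\log f)''$ is bounded and that the characteristic function of $f$ does not vanish identically on any interval. Let*

$$
p_{m,\sigma}(x)=\sigma^{-1}f\big((x-m)/\sigma\big),\qquad m\in\mathbb R,\ \sigma>0,
$$

*satisfy Assumptions 1 and 3 with $\mathcal N=\{|\log(\sigma/\sigma')|<\delta\}$ for some $\delta>0$.*

*Then the model is kernel-efficient if and only if $f$ is Gaussian or Cauchy. In the Cauchy case, efficiency is approached as $L\to\infty$ by*

$$
K_L(x,y)=\int_{1/L}^{L}\exp\Big(-\frac{(x-y)^2}{2l^2}\Big)\frac{dl}{l}. \tag{5}
$$

*In neither case does a kernel satisfying Assumption 2 have $e_K\equiv1$.*

The hypotheses cover the Gaussian, logistic, hyperbolic secant and all Student densities. The kernel (5) is a continuous version of a common heuristic, the unweighted sum of Gaussian kernels over widely spread lengthscales. Key et al. (2025) use such a sum for their toggle-switch model.

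## 5. Examples

### 5.1 Student Model

Fix the degrees of freedom $\tau>0$ and put $\zeta=m+i\sqrt\tau\sigma$. Up to a function of $\theta$, we have $\ell_\theta(x)=-(\tau+1)\operatorname{Re}\log(x-\zeta)$. The scores are rational functions of $x$ with simple poles. For nonzero $u$ and $v$, the function $\partial_u\partial_v\ell_\theta$ has a double pole at $\zeta$. The model is therefore irreducible.

The scale score is an affine function of a $\mathrm{Beta}(1/2,\tau/2)$ variable, so its third moment vanishes only for $\tau=1$. By Corollary 5, when $\tau\ne1$ we have $e^*(C)<1$ for every $C$ with nonempty interior.

### 5.2 Gaussian Mixture Model

Consider $(1-w)N(0,1)+wN(m,1)$ with $0<w<1$ and $m>0$. Denote the component densities by $q_0$ and $q_1$, and put $c=\log\frac{w}{1-w}-m^2/2$. In the coordinates $(c,m)$, with $\pi(x)=(1+e^{-c-mx})^{-1}$,

$$
\mathcal S_\theta=\operatorname{span}(1,\pi,x\pi),\qquad
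\partial_u\partial_v\ell_\theta=(u_1+u_2x)(v_1+v_2x)\,\pi(1-\pi)+\text{const}.
$$

The first term on the right tends to zero at both infinities, and no nonzero element of $\mathcal S_\theta$ does. The model is therefore irreducible. The third moment of the $w$-score is $\int(q_1-q_0)^3/p_\theta^2$, which is strictly decreasing in $w$. Again $e^*(C)<1$ whenever $C$ has nonempty interior.

The gap can be large even when $m$ is known and only $w$ is estimated. Then $\nabla\mu_w$ does not depend on $w$. Transform it affinely into a function $g$ with $\int gq_0=0$ and $\int gq_1=1$, so that $V(w)=\operatorname{Var}_w g$. Since $g^2+(1-g)^2\geq1/2$,

$$
V(0+)+V(1-)\geq\tfrac12\int\min(q_0,q_1)=\Phi(-m/2),
$$

where $\Phi$ is the standard normal distribution function. Fatou's lemma gives $\liminf I(w)\geq e^{m^2}-1$ at both endpoints. Hence

$$
e^*\big((0,1)\big)\leq\frac{2}{\Phi(-m/2)\,(e^{m^2}-1)}.
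$$

For $m=3$, every kernel has efficiency below $0.4\%$ at some mixing weight.

### 5.3 A Model for Which the Gaussian Kernel Is Efficient

Equation (3) does have solutions. Let $R$ be uniform on $\mathcal X=\{x\in\mathbb R^3:1<|x|<2\}$, and let $K$ be Gaussian with $K(x,x)=1$. By compactness and lower semicontinuity, the functional

$$
\mathrm{KL}(P\|R)-\|\mu_P\|^2/(2a)
$$

has a minimiser $P^*$ among distributions on $\overline{\mathcal X}$. By convexity of the squared norm, $P^*$ also minimises $\mathrm{KL}(P\|R)-\langle\mu_{P^*},\mu_P\rangle/a$. Its density is therefore proportional to $\exp(\mu_{P^*}/a)$.

As $a\to0$ we have $\|\mu_{P^*}\|\to1$, whereas rotation-invariant distributions have norm bounded away from one. For small $a$, the rotations of $P^*$ thus form a manifold of dimension two or three. On each chart $\phi_\theta=as_\theta$, so $e_K\equiv1$.

## 6. Limitations

Our results concern kernels chosen before the data are seen. Kernels built from a pilot estimate are not subject to them.

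Theorem 4 does not classify all reducible models with several parameters, although Proposition 3 and Theorem 6 settle two important classes. Its converse uses completeness.

Corollary 5 and Theorem 6 establish a gap without giving its size, which may be small on a small parameter set. Finally, we assume a common support throughout, which excludes generators concentrated on a moving manifold.

## 7. Connections with Existing Tests

### 7.1 Likelihood-ratio Tests

When (3) holds, the statistic for a simple hypothesis decomposes exactly:

$$
n\,\mathrm{MMD}^2(P_{\theta_0},Q_n)=\Delta_n+2a\sum_{i=1}^n\big(\ell_{\hat\theta_n}(X_i)-\ell_{\theta_0}(X_i)\big).
$$

The last term is $a$ times the likelihood-ratio statistic, and the two terms on the right are asymptotically independent. Equation (3) resembles Gauss's characterisation of the normal law by maximum likelihood (Teicher, 1961), with $K_x$ in place of $x$.

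### 7.2 Tests Based on Characteristic Functions

A translation-invariant kernel gives a weighted $L^2$ distance between characteristic functions. Corollary 5 shows that the dependence of the weights of Feuerverger and McDunnough (1981) on the parameter cannot in general be removed from such a distance, even approximately.

The kernels (5) approach the weight $d\xi/|\xi|$, which corresponds to $-\log|x-y|$. Their efficiency rests on the classical formula for the logarithmic potential of a Cauchy law. The divergence between Cauchy laws was already known to be symmetric (Chyzak and Nielsen, 2019) and to be a squared Hilbert distance (Nielsen and Okamura, 2023). The main content of Theorem 6 is that no third family exists.

## 8. Conclusion

A fixed kernel generally cannot separate estimation from testing in the way that minimum chi-squared does. For irreducibly curved models with several parameters, even approximate separation requires the Kullback–Leibler divergence to be a squared Hilbert distance. Natural next problems are to compute $e^*(C)$ for standard models, and to study the kernel Stein discrepancy, whose effective kernel varies with the parameter.

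## Appendix A. Theoretical Results

### A.1 Definitions

We consider three properties of a $C^1$ map $A:\Theta\to\mathbb R^{k\times k}$.

- **(G)** For all $x,y\in\mathcal X$, the field $\theta\mapsto A(\theta)\big(s_\theta(x)-s_\theta(y)\big)$ is locally a gradient.
- **(S)** $A(\theta)B(\theta,\theta')=B(\theta',\theta)^\top A(\theta')^\top$ on $\mathcal N$.
- **(P)** The block matrix $\big[A(\theta_i)B(\theta_i,\theta_j)\big]_{i,j}$ is positive semidefinite whenever all pairs $(\theta_i,\theta_j)$ lie in $\mathcal N$.

On the diagonal, (S) says that $AI$ is symmetric. Whenever this holds, $A^\top$ is self-adjoint for the inner product given by $I$. It is then diagonalisable over $\mathbb R$, with $I$-orthogonal eigenspaces.

Our Fourier convention is $\hat g(\xi)=\int e^{-i\xi x}g(x)\,dx$. For $w\in L^\infty$ and $g\in L^1$, the product $\hat w\hat g$ denotes the distributional transform of $w*g$.

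### A.2 Preliminary Results

We use the following classical facts.

- **Bézout's theorem** (Shafarevich, 2013, Chapter 4). If $i+j$ bilinear forms have finitely many common zeros in $\mathbb{CP}^i\times\mathbb{CP}^j$, then there are $\binom{i+j}{i}$ of them, counted with multiplicity. A zero with nonsingular Jacobian has multiplicity one.
- **Hadamard's theorem.** A zero-free entire function on $\mathbb C$ bounded by $Ce^{C|z|^2}$ is the exponential of a polynomial of degree at most two.
- **Schoenberg's theorem** (Schoenberg, 1938). A symmetric function $D$ vanishing on the diagonal is a squared Hilbert distance if and only if $D(\theta,\theta_0)+D(\theta_0,\theta')-D(\theta,\theta')$ is a positive semidefinite kernel.
- **Friedrichs' theorem** (Reed and Simon, 1975, Theorem X.23). A densely defined, symmetric, nonnegative operator has a nonnegative self-adjoint extension.
- **Wiener's lemma.** If $g\in L^1(\mathbb R)$ and $\hat g$ has no zero on the support of $\chi\in C_c^\infty$, then $\chi/\hat g$ is the Fourier transform of an integrable function.

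### A.3 Auxiliary Results

These lemmas are proved in Section A.5. Assumption 1 is in force throughout.

**Lemma 7.** *Suppose $A$ satisfies (G).*

1. *If $u$ and $v$ are eigenvectors of $A(\theta)^\top$ with different eigenvalues, then $\partial_u\partial_v\ell_\theta\in\mathcal S_\theta$.*
2. *If $k\geq2$ and $A=a(\theta)\,\mathrm{Id}$, then $a$ is constant.*
3. *If $k\geq2$, the model is irreducible and $AI$ is symmetric, then $A$ is a constant multiple of $\mathrm{Id}$.*

**Lemma 8.** *Under Assumption 3, a map satisfying (S) that vanishes at one point vanishes identically. If the model is kernel-efficient, some nonzero map satisfies (G), (S) and (P).*

**Lemma 9.** *Let $A$ be continuous and invertible on a compact set $C$. Suppose that, along a sequence of kernels, $\nabla\mu_\theta\to A(\theta)s_\theta$ in $L^2(P_\theta)$ modulo constants, uniformly on $C$. Then $e^*(C)=1$.*

**Lemma 10.** *Let Assumption 4 hold. If a continuous, everywhere invertible $A$ satisfies (S) and (P) on $\Theta\times\Theta$, then the model is kernel-efficient.*

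### A.4 Proofs of Main Results

**Proof of Proposition 1.** For $g,g'\in\mathcal H$, the covariance of $\langle G,g\rangle$ and $\langle G,g'\rangle$ is $\operatorname{Cov}_\theta(g,g')$. Also, $\Pi g=0$ if and only if $\mathbb E_\theta[gs_\theta]=0$.

Because $K$ is characteristic, the centred elements of $\mathcal H$ are dense among the centred elements of $L^2(P_\theta)$. Those with $\Pi g=0$ are therefore dense in $\mathcal S_\theta^\perp$, which has finite codimension.

By (2), linear functionals of $\Pi G$ correspond to the functions $v^\top(s_\theta+r_\theta)$. The supremum of the squared correlations is thus

$$
\max_{v\ne0}\frac{\mathbb E_\theta(v^\top r_\theta)^2}{v^\top Iv+\mathbb E_\theta(v^\top r_\theta)^2}=1-e_K(\theta).
$$

If this is zero, joint Gaussianity gives independence. Otherwise some standardised linear functional $Z$ of $\Pi G$ has $b=\mathbb E[Z(G-\Pi G)]\neq0$. Then $\mathbb E[\|G-\Pi G\|^2\mid Z]=\text{const}+Z^2\|b\|^2$ is not constant. ∎

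**Proof of Theorem 2.** Differentiating (3) gives $\phi_\theta=as_\theta$, and hence efficiency.

Conversely, suppose $e_K\equiv1$. By continuity, $\phi_\theta=A(\theta)s_\theta$ everywhere, where $A=MI^{-1}$. Evaluating at $k$ points whose score vectors are linearly independent shows that $A$ is $C^1$. It satisfies (G) by (1), and $AI=M$ is symmetric and positive definite.

We claim that $A=a\,\mathrm{Id}$ for a constant $a>0$. For irreducible models this is Lemma 7(3). For Gaussian kernels, Lemma 7(2) reduces the claim to showing that $A(\theta)^\top$ has only one eigenvalue at each $\theta$. Suppose it has more at some $\theta$. Let $U$ be one eigenspace and $W$ the sum of the others, with dimensions $i,j\geq1$.

*Step 1: products of scores.* Take $u\in U$ and $v\in W$. Lemma 7(1) gives $\partial_u\partial_v\ell_\theta\in\mathcal S_\theta$. Differentiating $u^\top\phi_\theta=u^\top As_\theta$ in the direction $v$ then gives $\partial_u\partial_v\mu_\theta\in\mathcal S_\theta$. As $A$ is invertible, there is $w\in\mathbb R^k$ such that $\partial_u\partial_v\mu_\theta-\partial_w\mu_\theta$ is constant on $\mathcal X$.

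This function is the embedding of the signed density $\eta=\partial_u\partial_vp_\theta-\partial_wp_\theta$, which has mass zero. Its squared norm equals its integral against $\eta$, and so vanishes. Since $K$ is characteristic, $\eta=0$. Therefore

$$
\partial_u\ell_\theta\,\partial_v\ell_\theta=\frac{\partial_u\partial_vp_\theta}{p_\theta}-\partial_u\partial_v\ell_\theta\in\mathcal S_\theta. \tag{6}
$$

*Step 2: a reciprocal pair.* Each $\partial_u\mu_\theta$ extends to an entire function on $\mathbb C^d$, bounded by $Ce^{C|z|^2}$ and tending to zero at real infinity. Let $\mathcal U$, $\mathcal W$ and $\mathcal E$ be the complex spans of $1$ and these functions, with $u$ ranging over $U$, $W$ and $\mathbb R^k$ respectively.

On $\mathcal X$, these spaces coincide with the spans of $1$ and the corresponding scores. By (6) and analytic continuation, $\mathcal U\mathcal W\subseteq\mathcal E$.

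The space $\mathcal E/\mathbb C$ has dimension $i+j$. The requirement that $g_1g_2$ be constant is therefore a system of $i+j$ bilinear equations on $\mathbb P(\mathcal U)\times\mathbb P(\mathcal W)$. One solution is $([1],[1])$. Its Jacobian there is the addition map $\mathcal U/\mathbb C\oplus\mathcal W/\mathbb C\to\mathcal E/\mathbb C$, which is an isomorphism.

Since $\binom{i+j}{i}\geq2$, Bézout's theorem shows that this is not the only solution. Entire functions have no zero divisors, so after rescaling we obtain nonconstant $g_1\in\mathcal U$ and $g_2\in\mathcal W$ with $g_1g_2=1$.

*Step 3: contradiction.* For $x\in\mathbb R^d$, Hadamard's theorem gives $g_1(tx)=e^{q(t)}$ with $q$ a polynomial. As $t\to+\infty$, both $g_1(tx)$ and its reciprocal have finite limits. Hence $q(t)$ converges, so $q$ is constant. Thus $g_1$ is constant on $\mathbb R^d$, a contradiction. This proves the claim.

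Now (1) reads $a\nabla\ell_\theta=-\frac12\nabla\|K_x-\mu_\theta\|^2$, which integrates to (3). The remaining assertions follow from

$$
\int\|K_x-\mu_\theta\|^2\,Q(dx)=\|\mu_Q-\mu_\theta\|^2+\int\|K_x-\mu_Q\|^2\,Q(dx),
$$

applied with $Q=Q_n$ and with $Q=P_{\theta'}$. ∎

**Proof of Proposition 3.** Let $t=s_\theta$ in the first case, and let $t$ be the sufficient statistic in the second. In both cases $t$ is an invertible affine function of the score at every parameter under consideration.

Truncate each coordinate of $t$ at $\pm N$ to obtain $t_N$. Then $t_N\to t$ in $L^2(P_\theta)$. In the exponential family this is uniform on compact sets, by Dini's theorem.

Take the kernel $t_N(x)^\top t_N(y)+N^{-1}e^{-|x-y|^2}$. Then $\nabla\mu_\theta\to\mathbb E_\theta[s_\theta t^\top]\,t$, and Lemma 9 applies. ∎

**Proof of Theorem 4.** For $k=1$, Lemma 8 gives a nowhere vanishing $a$ satisfying (S) and (P), and (P) makes it positive. Lemma 10 gives the converse.

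For $k\geq2$, Lemmas 8 and 7(3) show that kernel-efficiency implies (S) and (P) for $A=\mathrm{Id}$. Lemma 10 again gives the converse. It remains to translate these two properties into a statement about $D$.

By (S), the function $D(\theta,\theta')-D(\theta',\theta)$ has zero mixed Hessian. Its gradient in $\theta$ is therefore independent of $\theta'$. That gradient vanishes at $\theta'=\theta$, where both divergences attain their minimum of zero. Hence $D$ is symmetric.

Integrating (4) along paths from a fixed $\theta_0$ gives

$$
D(\theta,\theta_0)+D(\theta_0,\theta')-D(\theta,\theta')=\int_{\theta_0}^{\theta}\!\int_{\theta_0}^{\theta'}dt^\top B(t,t')\,dt'.
$$

By (P), this is a positive semidefinite kernel, and Schoenberg's theorem provides $\Psi$. Conversely, if $\Psi$ exists, the left side is a symmetric positive semidefinite kernel. Taking limits of its mixed difference quotients gives (S) and (P) for $A=\mathrm{Id}$. ∎

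**Proof of Corollary 5.** Suppose $e^*(C)=1$. Apply Theorem 4 on a ball $O\subseteq C$ around $\theta$ with $O\times O\subseteq\mathcal N$. Then $b(t,t')=u^\top B(\theta+tu,\theta+t'u)u$ is symmetric. Writing dots for $\partial_u$,

$$
0=(\partial_{t'}b-\partial_tb)(0,0)=\mathbb E_\theta\big[\dot\ell(\ddot\ell+\dot\ell^2)\big]-\mathbb E_\theta\big[\ddot\ell\,\dot\ell\big]=\mathbb E_\theta\dot\ell^3,
$$

a contradiction. ∎

**Proof of Theorem 6.** Suppose first that the model is kernel-efficient. Put $\psi=-f'/f$ and $z=(x-m)/\sigma$, so that $s_\theta=\sigma^{-1}\big(\psi(z),\,z\psi(z)-1\big)^\top$.

*Step 1: reduction to $A=\sigma^\alpha A_0$.* Let $\mathcal V$ be the vector space of maps satisfying (G) and (S). Let $\mathcal V_+$ be the closed convex cone of those also satisfying (P). By Lemma 8, evaluation at a point $\theta_0$ is injective on $\mathcal V$, so $\mathcal V$ is finite-dimensional. By the same lemma, $\mathcal V_+\neq\{0\}$. The slice $\operatorname{tr}\big(A(\theta_0)I(\theta_0)\big)=1$ is a compact base of the cone.

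The map $g(m,\sigma)=(t+cm,c\sigma)$, with $c>0$, preserves $\mathcal N$ and satisfies

$$
s_{g\theta}(t+cx)=c^{-1}s_\theta(x),\qquad B(g\theta,g\theta')=c^{-2}B(\theta,\theta').
$$

Thus $A\mapsto A\circ g$ acts continuously on $\mathcal V$ and preserves $\mathcal V_+$.

Dilations conjugate the generator of translations to every positive multiple of itself, so this generator is nilpotent. For nonzero $A\in\mathcal V_+$, the translate $A(\cdot+t,\cdot)$ is therefore a polynomial in $t$. Its leading coefficient is a nonzero element of $\mathcal V_+$ that does not depend on $m$.

After normalisation, dilations give a continuous flow on the translation-invariant part of the base, which is compact, convex and nonempty. By Brouwer's theorem, the time-$2^{-j}$ maps have nonempty fixed sets. These sets are compact and nested, so the flow has a fixed point. This is a nonzero element of $\mathcal V_+$ of the form

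$$
A(m,\sigma)=\sigma^\alpha A_0,\qquad A_0=\begin{pmatrix}a_{11}&a_{12}\\a_{21}&a_{22}\end{pmatrix}.
$$

*Step 2: if $A_0$ is not scalar, $f$ is Gaussian.* Modulo constants in $x$, we have $As_\theta=\sigma^{\alpha-1}(g_1(z),g_2(z))^\top$ with $g_i=(a_{i1}+a_{i2}z)\psi$. By (G), the function $(\alpha-1)g_1-zg_1'+g_2'$ is constant. Equivalently,

$$
q\psi'+\big(q'+\alpha(a_{11}+a_{12}z)\big)\psi=\text{const},\qquad q(z)=a_{21}+(a_{22}-a_{11})z-a_{12}z^2. \tag{7}
$$

The matrix $A_0$ is diagonalisable over $\mathbb R$ and not scalar, so $(a_{22}-a_{11})^2+4a_{12}a_{21}>0$. Hence $q$ has degree one or two, with simple real roots. The coefficient of $\psi$ in (7) has smaller degree than $q$.

We show that $\psi$ is analytic at each root, which we translate to $0$. A nonvanishing analytic integrating factor turns (7) into $zy'+\lambda y=\gamma(z)$, with $\lambda$ constant, $\gamma$ analytic and $y$ smooth. The Taylor coefficients satisfy $(j+\lambda)y_j=\gamma_j$, so the Taylor series of $y$ converges to a solution. Its difference from $y$ has the form $C_\pm|z|^{-\lambda}$ on either side of $0$. This difference vanishes to infinite order at $0$, so it is zero.

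Equation (7) has no singularities in either open half-plane, so $\psi$ extends to an entire function. For large $|z|$ it gives $|\psi'|\leq C(1+|\psi|)/|z|$. Gronwall's inequality along rays yields polynomial growth, so $\psi$ is a polynomial. As $\psi'$ is bounded on $\mathbb R$, the function $\psi$ is affine and $f$ is Gaussian.

*Step 3: if $A_0$ is scalar, $\widehat{\psi'}=\beta|\xi|\hat f$ for some $\beta>0$.* Lemma 7(2) gives $\alpha=0$, so (S) and (P) hold for $A=\mathrm{Id}$. Put $f_\sigma=\sigma^{-1}f(\cdot/\sigma)$ and $w_\sigma=\sigma^{-2}\psi'(\cdot/\sigma)\in L^\infty$. Integration by parts gives

$$
B_{11}(\theta,\theta')=\int w_\sigma(x-m)\,f_{\sigma'}(x-m')\,dx.
$$

The boundary terms vanish along suitable sequences, because $\psi$ grows at most linearly and $f$ is integrable.

Take Fourier transforms in $m'-m$. By (P) and Bochner's theorem, $\rho_\sigma=\hat w_\sigma\overline{\hat f_\sigma}$ is a finite, symmetric, nonnegative measure. It is nonzero because $I_{11}>0$. By (S), we have $\hat w_\sigma\overline{\hat f_{\sigma'}}=\overline{\hat w_{\sigma'}}\hat f_\sigma$ whenever $|\log\sigma|,|\log\sigma'|<\delta/2$. Multiplying by $\hat f_{\sigma'}$, and then by $\overline{\hat f_\sigma}$, gives

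$$
\hat w_\sigma|\hat f_{\sigma'}|^2=\hat f_\sigma\,\rho_{\sigma'},\qquad |\hat f_{\sigma'}|^2\rho_\sigma=|\hat f_\sigma|^2\rho_{\sigma'}. \tag{8}
$$

As $\sigma$ ranges over any open interval, the sets $\{\hat f_\sigma\neq0\}$ cover $\mathbb R$, since $\hat f(0)=1$ and $\hat f$ vanishes on no interval. By the second identity in (8), the measures $\rho_\sigma/|\hat f_\sigma|^2$ patch together. They define a symmetric nonnegative Radon measure $\Lambda$ with $\rho_\sigma=|\hat f_\sigma|^2\Lambda$. The first identity and Wiener's lemma give $\hat w_1=\hat f\Lambda$.

Rescaling shows that $\rho_{c\sigma}(E)=c^{-2}\rho_\sigma(cE)$ for Borel sets $E$. Using the covering again, we get $\Lambda(cE)=c^2\Lambda(E)$ for $c$ near one, and hence for all $c>0$. So $\Lambda$ has no atom at zero and equals $\beta|\xi|\,d\xi$ with $\beta>0$.

*Step 4: in that case $f$ is Cauchy.* Step 3 gives a nonlocal Liouville equation (see Da Lio et al., 2015). We solve it by the complexification used by Constantin et al. (1985).

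Finite Fisher information gives $\sqrt f\in H^1(\mathbb R)$, and hence $f\in H^1(\mathbb R)$. Let $\tilde f\in H^1(\mathbb R)$ be its Hilbert transform, with multiplier $-i\operatorname{sgn}\xi$. Step 3 says that $\psi=\beta\tilde f+\text{const}$. The constant is zero because $\int\psi f=\int\tilde ff=0$. Thus $f'=-\beta f\tilde f$.

The function $F=f+i\tilde f$ is bounded and has Fourier transform supported in $[0,\infty)$. So $F'-\frac{i\beta}2F^2$ lies in $L^2$ and also has Fourier support in $[0,\infty)$. Its real part is $f'+\beta f\tilde f=0$, so it vanishes identically.

Since $f>0$, the function $F$ has no zeros, and $(1/F)'=-i\beta/2$. For some $\gamma>0$ and $x_0\in\mathbb R$,

$$
f(x)=\operatorname{Re}\frac1{\gamma-i\beta(x-x_0)/2}=\frac{\gamma}{\gamma^2+\beta^2(x-x_0)^2/4},
$$

which is a Cauchy density.

*Step 5: sufficiency and non-attainment.* The Gaussian family is kernel-efficient by Proposition 3. No bounded kernel is exactly efficient for it, because its scores are unbounded.

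The kernel (5) satisfies Assumption 2. Its Fourier transform is $\sqrt{2\pi}\int_{1/L}^Le^{-l^2\xi^2/2}\,dl$, which increases to $\pi/|\xi|$. For the Cauchy family in its standard parametrisation, dominated convergence gives

$$
\nabla\mu_\theta(x)\ \to\ \frac12\int\binom{-i\operatorname{sgn}\xi}{-1}e^{i\xi(x-m)-\sigma|\xi|}\,d\xi=\frac1{\sigma^2+(x-m)^2}\binom{x-m}{-\sigma}.
$$

The convergence is uniform in $x$ and locally uniform in $\theta$. The limit equals $s_\theta/2$ modulo constants, so Lemma 9 applies.

Finally, the Cauchy family is irreducible by Section 5.1, and its Kullback–Leibler divergence is unbounded. The MMD of a bounded kernel is bounded, so Theorem 2 excludes exact efficiency. ∎

### A.5 Proofs of Auxiliary Results

**Proof of Lemma 7.** For fixed $u,v\in\mathbb R^k$, property (G) implies that

$$
\partial_v(u^\top As_\theta)-\partial_u(v^\top As_\theta)\quad\text{is constant in }x.
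$$

The terms in which $A$ is differentiated lie in $\mathcal S_\theta$. If $A(\theta)^\top u=\lambda u$ and $A(\theta)^\top v=\lambda'v$, the remaining terms equal $(\lambda-\lambda')\partial_u\partial_v\ell_\theta$. This proves (1).

If $A=a\,\mathrm{Id}$, the displayed expression is $(\partial_va)\partial_u\ell_\theta-(\partial_ua)\partial_v\ell_\theta$. For linearly independent $u$ and $v$, it is constant only if $\partial_ua=\partial_va=0$. This proves (2).

Under the hypotheses of (3), the eigenspaces of $A^\top$ are $I$-orthogonal and span $\mathbb R^k$. By (1), the model is reducible wherever $A$ is not scalar. So $A$ is scalar on a dense set, and by continuity everywhere. Part (2) finishes the proof. ∎

**Proof of Lemma 8.** Every point of $\Theta$ lies in a ball $O$ such that $\overline O\times\overline O\subset\mathcal N$ and $B$ is invertible on this product. On such a ball, (S) gives

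$$
A(\theta)=B(\theta',\theta)^\top A(\theta')^\top B(\theta,\theta')^{-1}. \tag{9}
$$

The zero set of $A$ is therefore open and closed, which proves the first claim.

If the model is kernel-efficient, choose kernels $K_n$ with $e_{K_n}\to1$ locally uniformly. Let $A_n$ and $r_{n,\theta}$ be as in (2). Then $\mathbb E_\theta|r_{n,\theta}|^2\to0$ locally uniformly. Since $\int\nabla p_{\theta'}\,dx=0$, the inner products of the derivatives of the embeddings are

$$
\Gamma_n(\theta,\theta'):=\big[\langle\partial_i\mu_\theta,\partial_j\mu_{\theta'}\rangle\big]_{i,j}=A_n(\theta)\big(B+R_n\big)(\theta,\theta'),
\qquad R_n(\theta,\theta')=\int r_{n,\theta}\nabla p_{\theta'}^\top\,dx.
$$

By the Cauchy–Schwarz inequality and Assumption 3, $R_n\to0$ locally uniformly on $\mathcal N$. Symmetry of the inner product gives

$$
A_n(\theta)\,(B+R_n)(\theta,\theta')=(B+R_n)(\theta',\theta)^\top A_n(\theta')^\top. \tag{10}
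$$

Multiplying $K_n$ by a positive constant leaves $r_{n,\theta}$ unchanged, so we may assume $\|A_n(\theta_0)\|=1$. Pass to a subsequence along which $A_n(\theta_0)$ converges.

By (10), convergence at one point of a ball $O$ as above implies uniform convergence on $O$. By connectedness, $A_n$ converges locally uniformly on $\Theta$ to a nonzero map $A$. The limit satisfies (S), so it is $C^1$ by (9). It satisfies (P) because the matrices $[\Gamma_n(\theta_i,\theta_j)]$ are Gram matrices.

For (G), take $\chi\in C_c(\mathcal X)$ with $\int\chi=0$. For the kernel $K_n$,

$$
\nabla\int\chi\,\mu_\theta\,dx=A_n(\theta)\int\chi\,(s_\theta+r_{n,\theta})\,dx\ \to\ A(\theta)\int\chi\,s_\theta\,dx.
$$

The convergence is locally uniform, because $|\int\chi r_{n,\theta}|^2\leq\mathbb E_\theta|r_{n,\theta}|^2\int\chi^2/p_\theta$. A locally uniform limit of gradients integrates to zero around every loop, so it is a gradient. Letting $\chi$ approximate $\delta_x-\delta_y$ and applying this fact again gives (G). ∎

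**Proof of Lemma 9.** Uniformly on $C$, we have $M\to AI$ and $\mathbb E_\theta[\phi_\theta\phi_\theta^\top]\to AIA^\top$. Since $M$ is symmetric,

$$
V\to(AI)^{-1}AIA^\top(AI)^{-\top}=I^{-1}
$$

uniformly on $C$. ∎

**Proof of Lemma 10.** Take $C$ and $\nu$ from Assumption 4, and let $E$ be the mean-zero subspace of $L^2(\nu)$. For $\theta\in C$, put

$$
v_\theta=\nabla p_\theta/\nu=(p_\theta/\nu)s_\theta,\qquad
w_\theta=A(\theta)\Big(s_\theta-\int s_\theta\,\nu\,dx\Big).
$$

The components of both are continuous maps from $C$ into $E$, so they have compact ranges. By completeness, the components of the $v_\theta$ span a dense subspace of $E$. Moreover,

$$
\langle w_{\theta,i},v_{\theta',j}\rangle_E=\big(A(\theta)B(\theta,\theta')\big)_{ij}.
$$

Define $Tv_{\theta,i}=w_{\theta,i}$ and extend linearly. To see that $T$ is well defined, suppose a linear combination of the $v_{\theta,i}$ vanishes. By (S), the same combination of the $w_{\theta,i}$ is orthogonal to a dense subspace, so it vanishes too.

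By (S) and (P), $T$ is symmetric and nonnegative. Replace it by its Friedrichs extension. The operators $T_\epsilon=T(1+\epsilon T)^{-1}$ are bounded and nonnegative. As $\epsilon\to0$,

$$
T_\epsilon v_\theta=(1+\epsilon T)^{-1}w_\theta\to w_\theta
$$

uniformly on $C$, since strong convergence of contractions is uniform on compact sets.

Choose an orthonormal basis of $E$ consisting of bounded continuous functions, and let $J_N$ project onto its first $N$ members. For fixed $\epsilon$, compactness again gives $J_NT_\epsilon J_Nv_\theta\to T_\epsilon v_\theta$ uniformly on $C$. The operator $J_NT_\epsilon J_N$ has a bounded, continuous, positive semidefinite integral kernel with respect to $\nu$. Adding an arbitrarily small multiple of a Gaussian kernel makes it characteristic.

For the resulting kernel $K$,

$$
\nabla\mu_\theta=\int K(\cdot,y)\,v_\theta(y)\,\nu(y)\,dy
$$

is as close as we wish to $w_\theta$ in $L^2(\nu)$, uniformly on $C$. Since $p_\theta/\nu$ is bounded, the same holds in $L^2(P_\theta)$. Lemma 9 completes the proof. ∎

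## References

F.-X. Briol, A. Barp, A. B. Duncan and M. Girolami. Statistical inference for generative models with maximum mean discrepancy. arXiv:1906.05944, 2019.

F. Brück, V. Reimoser and F. Baier. Composite goodness-of-fit test with the kernel Stein discrepancy and a bootstrap for degenerate U-statistics with estimated parameters. arXiv:2510.22792, 2025.

M. Carrasco and J.-P. Florens. On the asymptotic efficiency of GMM. *Econometric Theory*, 30, 2014.

B.-E. Chérief-Abdellatif and P. Alquier. Finite sample properties of parametric MMD estimation: robustness to misspecification and dependence. *Bernoulli*, 28, 2022.

F. Chyzak and F. Nielsen. A closed-form formula for the Kullback–Leibler divergence between Cauchy distributions. arXiv:1905.10965, 2019.

P. Constantin, P. D. Lax and A. Majda. A simple one-dimensional model for the three-dimensional vorticity equation. *Communications on Pure and Applied Mathematics*, 38, 1985.

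F. Da Lio, L. Martinazzi and T. Rivière. Blow-up analysis of a nonlocal Liouville-type equation. *Analysis & PDE*, 8, 2015.

B. Efron. Defining the curvature of a statistical problem (with applications to second order efficiency). *Annals of Statistics*, 3, 1975.

A. Feuerverger and P. McDunnough. On the efficiency of empirical characteristic function procedures. *Journal of the Royal Statistical Society, Series B*, 43, 1981.

R. A. Fisher. The conditions under which $\chi^2$ measures the discrepancy between observation and hypothesis. *Journal of the Royal Statistical Society*, 87, 1924.

V. P. Godambe. An optimum property of regular maximum likelihood estimation. *Annals of Mathematical Statistics*, 31, 1960.

J. A. Hausman. Specification tests in econometrics. *Econometrica*, 46, 1978.

Z. Huang and Z. Niu. Computationally efficient goodness-of-fit tests through kernelized Stein discrepancy. arXiv:2512.20007, 2025.

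O. Key, A. Gretton, F.-X. Briol and T. Fernandez. Composite goodness-of-fit tests with kernels. *Journal of Machine Learning Research*, 26, 2025.

Y. Li, H. Lu and X. Song. Kernel minimum distance estimation and testing with conditional moment restrictions: a unified framework. arXiv:2607.16605, 2026.

F. Nielsen and K. Okamura. On $f$-divergences between Cauchy distributions. *IEEE Transactions on Information Theory*, 69, 2023.

M. Reed and B. Simon. *Methods of Modern Mathematical Physics II*. Academic Press, 1975.

I. J. Schoenberg. Metric spaces and positive definite functions. *Transactions of the American Mathematical Society*, 44, 1938.

I. R. Shafarevich. *Basic Algebraic Geometry 1*. Springer, third edition, 2013.

H. Teicher. Maximum likelihood characterization of distributions. *Annals of Mathematical Statistics*, 32, 1961.
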